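\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Sc}{\mathcal S}
\newcommand{\B}{\mathbf}
\newcommand{\Risk}{\mathcal R_\varepsilon}
\newcommand{\Opt}{\mathcal R^{\rm opt}_\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Universal Optimality of Linear Consensus for the Joint Risk\\ of Large Fluctuations under Heterogeneous Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-integrator agents that are driven by Brownian noise and measure only differences of simultaneous states. Any two agents may be linked, and the link delays form an arbitrary metric. A safety specification assigns a tolerance to the disagreement of every pair of agents at every time after the largest delay. We construct one memoryless linear consensus network, depending only on the delays, that is optimal up to a universal constant for all specifications at once. If any causal protocol, even a nonlinear one with unlimited memory, violates a specification with probability at most $\varepsilon\le1/4$, then this network in steady state violates a universal multiple of that specification with probability at most $\varepsilon$. The least achievable risk is expressed through a delay analogue of effective resistance, exactly for one pair and up to constants for joint events with a common tolerance. Among networks whose stability survives link removal and shorter delays, the same network also minimizes every effective resistance up to a constant.
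\end{abstract}

\section{Introduction}
Synchronized clocks and teams of robots fail when some pair of agents drifts too far apart at some moment of a mission. The quantity of interest is therefore the probability of a union of many dependent rare events. Time delay limits how small this probability can be, since an agent cannot react to a disturbance before hearing of it. Two questions follow. How much risk is caused by the delays themselves? How much more is caused by using a simple linear consensus law?

In \cite{SGM}, the authors calculate the value-at-risk of linear consensus networks with one common delay. They find a hard limit on risk and a tradeoff between risk and effective resistance. Their joint risk measure is bounded through the Bonferroni and Fr\'echet inequalities, and the design of networks that balance risk and connectivity is left open. The corresponding variance limit appears in \cite{HKS,HSK}, variance-based design in \cite{GSSM}, and limits on cascading risk in \cite{LPSM}. Reference \cite{BJS} lets the common delay grow with the number of links and shows that sparse controllers can then be best. These limits concern a prescribed linear feedback law.

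Coherence limits for local linear feedback with relative measurements are derived in \cite{BJMP,TMSB}. Stability under unequal delays with a common upper bound is settled in \cite{BF}, and linear synthesis under finite propagation speed is studied in \cite{BV}. In distributed computing, shifting arguments give lower bounds on clock skew for all algorithms \cite{LL,FL}, but the uncertainty there is adversarial. We know of no earlier result that determines the least joint risk over nonlinear protocols.

In this paper, the agents are noisy integrators with relative measurements, and the delays form an arbitrary metric. The main result, Theorem \ref{thm:main}, gives one linear consensus network whose joint risk is within a universal factor of that of every causal protocol. This holds simultaneously for all pairwise tolerances, which may vary in time after the largest delay, and for all failure probabilities up to $1/4$. The competing protocol may be tailored to both. Mean-square estimates cannot give such a statement. The states of a nonlinear protocol are not Gaussian, and a network with nearly optimal average variance can have far from optimal joint risk (Remark \ref{rem:ms}). The key step is a comparison principle, Theorem \ref{thm:comp}, between arbitrary protocols and Gaussian fields. We then evaluate the least risk, relate it to connectivity, and find its scaling on rings and tori. The constants are large and have not been optimized.

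Several known ideas enter the proofs. We combine shifting with the second-moment method for undetectable Gaussian mixtures \cite{ABDL} and with majorizing measures \cite{LT}. A Bayesian proof of the Gaussian majorizing measure theorem is given in \cite{Zad}, and a fixed-point choice of the measure is used in \cite{MN}. The network construction uses the determinant maximization of \cite{KW} and the sparsifiers of \cite{BSS}. All proofs are given in the appendices.

\section{Preliminaries}
The agents form the set $\V=\{1,\dots,n\}$ with $n\ge2$. The standard basis of $\R^n$ is $\{\B e_i\}$. We write $\B e_{ij}=\B e_i-\B e_j$ and $M_n=I_n-\frac1n\B1\B1^T$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants, independent of every parameter of the problem.

\smallskip\noindent{\it Algebraic Graph Theory:} A graph $\G$ with gains $k_{ij}=k_{ji}\ge0$ has Laplacian $L=\sum_{i<j}k_{ij}\B e_{ij}\B e_{ij}^T$. Its links are the pairs with $k_{ij}>0$. If $\G$ is connected, its effective resistances are $\Xi_\G(i,j)=\B e_{ij}^TL^\dagger\B e_{ij}$.

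\smallskip\noindent{\it Probability Theory:} The value-at-risk of a random variable $Y\ge0$ is
\[\Risk(Y)=\inf\{y\ge0\mid\PP(Y>y)\le\varepsilon\}.\]
For $y\sim\mathcal N(0,\sigma^2)$ we have $\Risk(|y|)=\sqrt2S_\varepsilon\sigma$, where $S_\varepsilon=\mathrm{erf}^{-1}(1-\varepsilon)$. For $\varepsilon\le1/4$, $S_\varepsilon\asymp\sqrt{\ln(1/\varepsilon)}$.

Let $\B w$ be a standard Brownian motion in $\R^n$. For $h\in L^2(\V\times\R_+)$ put $\hat h_l(t)=\int_0^th(l,s)\,ds$. By the Cameron--Martin theorem, the law of $\B w+\hat h$ has density $\exp(\int h\,d\B w-\frac12\|h\|^2)$ with respect to that of $\B w$. Anderson's inequality \cite{And} says that translating a symmetric convex set does not increase its measure under a centered Gaussian law.

Let $\mathcal T$ be a finite set of jointly Gaussian centered variables with variances at most $v$. For $u>0$ and every probability measure $\nu$ on $\mathcal T$, Gaussian concentration and Fernique's bound \cite{LT} state that
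\begin{align}
\PP\Big(\max_{\mathcal T}y>\EE\max_{\mathcal T}y+u\Big)&\le e^{-u^2/(2v)},\label{eq:conc}\\
\EE\max_{\mathcal T}y&\le C\max_{y\in\mathcal T}\int_0^\infty\sqrt{-\ln\nu\{y'\mid\|y-y'\|_2\le a\}}\;da,\label{eq:fern}
\end{align}
where $\|y\|_2=(\EE y^2)^{1/2}$.

\section{Problem Statement}
Each agent evolves according to
\begin{equation}\label{eq:agent}
dx_i(t)=u_i(t)\,dt+b\,dw_i(t),\qquad b>0.
\end{equation}
Any two agents $i,j$ may communicate, with delay $\tau_{ij}$.

\begin{assum}\label{as:metric}
The delays form a metric on $\V$. Their least positive value is $\tau_{\min}$ and their largest value is $\tau_{\max}$.
\end{assum}

This assumption is in force throughout. It covers the uniform delay of \cite{SGM}, propagation in space, and shortest-path delays in a network that relays measurements. The \emph{linear consensus network} on a connected graph $\G$ uses the feedback law
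\begin{equation}\label{eq:law}
u_i(t)=\sum_jk_{ij}\big(x_j(t-\tau_{ij})-x_i(t-\tau_{ij})\big).
\end{equation}
We compare it with the following much larger class.

\begin{defn}\label{def:adm}
An admissible protocol is a measurable map from $(\B w,\zeta)$ to a continuous trajectory $\B x$, where $\zeta$ is a random element independent of $\B w$, such that:
\begin{itemize}
\item[(A1)] $x_i(t)$ depends on $\B w$ only through the values $w_l(s)$ with $l\in\V$ and $s\le t-\tau_{il}$;
\item[(A2)] for every continuous scalar function $a$ with $a(0)=0$, replacing $\B w$ by $\B w+a\B1$ replaces $\B x$ by $\B x+ba\B1$.
\end{itemize}
\end{defn}

Property (A1) is causality, and (A2) says that a disturbance common to all agents goes unnoticed. Suppose that agent $i$ computes a locally integrable control and outgoing messages by any measurable rule. The rule may use the time, $\zeta$, all messages received, and all differences $x_j(s)-x_i(s)$ with $s\le t-\tau_{ij}$. Messages take at least $\tau_{ij}$ to arrive, and the initial history is a function of $\zeta$. Induction over time steps of length $\tau_{\min}$ then gives (A1), by the triangle inequality. It also gives (A2), because a common shift changes no measurement, message or control. Thus nonlinear, time-varying, predictive and randomized schemes are all admissible, and so is \eqref{eq:law}.

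\begin{defn}
A specification is a family $\delta_{ij}(t)=\delta_{ji}(t)\in(0,\infty]$, indexed by $i\ne j$ and $t\ge\tau_{\max}$. Its systemic event is $\{\|\B x\|_\delta>1\}$, where
\[\|\B x\|_\delta=\sup_{i\ne j,\ t\ge\tau_{\max}}\frac{|x_i(t)-x_j(t)|}{\delta_{ij}(t)}.\]
The least achievable risk is $\Opt(\delta)=\inf\Risk(\|\B x\|_\delta)$, where the infimum is over all admissible protocols.
\end{defn}

An infinite tolerance imposes no constraint. Constraining a single time gives the $\boldsymbol\delta$-consensus of \cite{SGM} for pairwise observables. Constraining an interval controls the time to first failure. Our objective is to determine $\Opt(\delta)$ and how closely \eqref{eq:law} can approach it.

The answer depends on how fast information reaches each agent. Put
\[B_i(r)=\{l\mid\tau_{il}\le r\},\qquad N_i(r)=|B_i(r)|,\qquad V_i(r)=\int_0^r\frac{ds}{N_i(s)}.\]
Agent $i$ can average noise of age $s$ over at most $N_i(s)$ agents, and $b^2V_i(r)$ is the variance left by the ages below $r$. A \emph{site} is a pair $p=(i,t)$ with $t\ge\tau_{\max}$. We write $x_p=x_i(t)$ and $V_p=V_i$. A \emph{constraint} is an ordered pair of distinct sites with the same time, and $\delta(p,q)$ denotes its tolerance.

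\begin{defn}
For sites $p=(i,t)$ and $q=(j,t')$ let $D(p,q)=\max\{\tau_{ij},|t-t'|\}$. Their delay resistance is
\[\Xi_\tau(p,q)=V_p(D(p,q))+V_q(D(p,q)).\]
At equal times we write $\Xi_\tau(i,j)=V_i(\tau_{ij})+V_j(\tau_{ij})$.
\end{defn}

Each $V_i$ is a concave increasing bijection of $\R_+$, and $B_j(s)\subseteq B_i(s+\tau_{ij})$. Hence, for $D=D(p,q)$ and $0\le r\le r'$,
\begin{equation}\label{eq:V}
V_p(2r)\le2V_p(r),\qquad V_p(r'+D)-V_p(r+D)\le V_q(r')-V_q(r).
\end{equation}

\section{Stability and Statistics of the Linear Network}
With unequal delays, \eqref{eq:law} does not split into scalar modes. Let $L_{>r}$ be the Laplacian of the links whose delay exceeds $r$, and define the \emph{delay load}
\[\theta=\sup_{r>0}\ r\,\lambda_{\max}(L_{>r}).\]
For a uniform delay $\tau$ it equals $\tau\lambda_{\max}(L)$. We call the network stable if $M_n\B x$ decays exponentially in the absence of noise. In that case $M_n\B x$ has a stationary centered Gaussian version, the steady state $\B X$. Let $\B X^0$ be the steady state for the same gains and zero delays.

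\begin{thm}\label{thm:load}
Let $\G$ be connected. If $\theta<1/2$, the network is stable. For a stable network and finitely many vectors $\B c_k$ and times $t_k$, put $y=\sum_k\B c_k^T\B X(t_k)$ and $y^0=\sum_k\B c_k^T\B X^0(t_k)$. Then
\[(1-\sqrt{2\theta})\,\|y\|_2\le\|y^0\|_2\le(1+\sqrt{2\theta})\,\|y\|_2.\]
\end{thm}

The delay-free statistics are explicit:
\begin{equation}\label{eq:ou}
\EE\,\B X^0(t+h)\B X^0(t)^T=\tfrac12b^2L^\dagger e^{-|h|L}.
\end{equation}
The load is a supremum over time scales and not a sum. Every dyadic scale $r$ can therefore carry gains of order $1/r$ at the same time.

\section{Risk of a Single Event}
Let $\bar\tau_{ij}=\min_l\max\{\tau_{il},\tau_{jl}\}\in[\tau_{ij}/2,\tau_{ij}]$. This is the age of the most recent noise that can influence both $i$ and $j$.

\begin{thm}\label{thm:pair}
For $i\ne j$, $t\ge\tau_{\max}$ and $\varepsilon\in(0,1)$, the minimum over admissible protocols is
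\[\min\Risk(|x_i(t)-x_j(t)|)=\sqrt2\,S_\varepsilon\,b\sqrt{V_i(\bar\tau_{ij})+V_j(\bar\tau_{ij})}\ \ge\ S_\varepsilon\,b\sqrt{\Xi_\tau(i,j)}.\]
The minimum of $\EE(x_i(t)-x_j(t))^2$ is $b^2\big(V_i(\bar\tau_{ij})+V_j(\bar\tau_{ij})\big)\ge\frac12b^2\Xi_\tau(i,j)$.
\end{thm}

For a uniform delay the least variance is $2b^2\tau$, whereas the limit of \cite{SGM} for linear consensus is about $3.06\,b^2\tau$. The minimizer is an idealized protocol, with no bound on control effort, and it depends on the pair. Next we show that one network serves all pairs and also has controlled increments in time.

\begin{thm}\label{thm:net}
There is a connected graph $\G_*$, depending only on the delays, with $\theta\le1/8$ and at most $9n\big(1+\lceil\log_2(\tau_{\max}/\tau_{\min})\rceil\big)$ links, such that
\[\Xi_{\G_*}(i,j)\le2^{17}\,\Xi_\tau(i,j)\qquad\text{and}\qquad\EE(X^*_p-X^*_q)^2\le2^{21}\,b^2\,\Xi_\tau(p,q)\]
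for all agents $i,j$ and sites $p,q$. Here $\B X^*$ is the steady state of \eqref{eq:agent}--\eqref{eq:law} on $\G_*$.
\end{thm}

The graph is a sum of layers, one for each dyadic delay scale. No regularity of the functions $N_i$ is needed.

\section{Joint Risk of Multiple Events}
For a nonlinear protocol, Theorem \ref{thm:pair} says nothing about the dependence between violations. Such a protocol might lower its joint risk by making many constraints fail together. The following comparison principle limits the possible gain.

\begin{thm}\label{thm:comp}
Let $\B Z$ be a centered Gaussian process with continuous trajectories such that $\EE(Z_p-Z_q)^2\le b^2\Xi_\tau(p,q)$ for all sites. Let $\delta$ be a specification and $\varepsilon\in(0,1/4]$. If some admissible protocol satisfies $\PP(\|\B x\|_\delta>1)\le\varepsilon$, then
\[\PP(\|\B Z\|_\delta>C)\le\varepsilon.\]
\end{thm}

The proof adds to the noise a disturbance that looks like a common shift to one agent and is invisible to its partner. This changes their disagreement by a known amount, whatever the protocol. If the tolerances are too small, a random choice of such a disturbance is statistically undetectable and yet turns success into failure, which is a contradiction. Combining Theorems \ref{thm:net} and \ref{thm:comp} gives the main result.

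\begin{thm}[Universal optimality]\label{thm:main}
There is a universal constant $C$ with the following property. For all delays that satisfy Assumption \ref{as:metric}, the network $\G_*$ satisfies
\[\Opt(\delta)\ \le\ \Risk(\|\B X^*\|_\delta)\ \le\ C\,\Opt(\delta)\]
for every specification $\delta$ and every $\varepsilon\in(0,1/4]$. The same holds when $\G_*$ is started from the zero history.
\end{thm}

Risk in expectation is covered as well. For every admissible $\B x$ and $y>0$, the theorem gives $\PP(\|\B X^*\|_\delta>Cy)\le4\,\PP(\|\B x\|_\delta>y)$. Hence $\EE\,v(\|\B X^*\|_\delta/C)\le4\,\EE\,v(\|\B x\|_\delta)$ for every continuous nondecreasing cost $v\ge0$.

\begin{rem}\label{rem:ms}
Nearly optimal average variance does not imply nearly optimal joint risk. For a uniform delay $\tau$, take a complete graph on $n-1$ agents and attach the last agent by one link, with all gains equal to $1/(16n\tau)$. By Theorem \ref{thm:load}, the average pairwise variance has the optimal order $b^2\tau$. For fixed $\varepsilon$, however, the risk of the largest disagreement at a given time is at least of order $b\sqrt{n\tau}$. The optimum has order $b\sqrt{\tau\ln n}$ (Table \ref{tab}).
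\end{rem}

\begin{rem}
The restriction to pairwise observables cannot be dropped. Consider a ring with delay $\tau$ per hop. Let $\B c=M_n\B e_1$ and $f_i=c_1+\dots+c_i$. With indices modulo $n$ and $\B w=0$ at negative times, the protocol
\[x_i(t)=bw_i(t)-b(f_i/c_i)\big(w_i(t-\tau)-w_{i+1}(t-\tau)\big)\]
is admissible, and $\B c^T\B x(t)=b\,\B c^T(\B w(t)-\B w(t-\tau))$. So the deviation of any one agent from the average can be given variance at most $b^2\tau$. By Theorem \ref{thm:pair}, every protocol leaves some agent with a mean-square deviation at least of order $b^2\tau\ln n$. The \emph{largest} deviation from the average is covered by Theorem \ref{thm:main}, since it is within a factor two of the largest disagreement.
\end{rem}

\section{Fundamental Limits and Tradeoffs}
We first express the least joint risk through the delays alone. Let $E$ be a finite nonempty set of constraints that is symmetric under $(p,q)\mapsto(q,p)$. Write $\Opt(E)$ for the least value of $\Risk(\max_E|x_p-x_q|)$. Let $\Sc$ be the set of sites that occur in $E$, and put
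\[\rho_p=\max\{D(p,q)\mid(p,q)\in E\},\qquad\sigma^2=\max_{p\in\Sc}V_p(\rho_p).\]
For a probability measure $\mu$ on $\Sc$ and $0\le r<\rho_p$, define
\[\ell_p(r)=\sqrt{-\ln\mu\big\{z\in\Sc\mid D(p,z)\le\min\{r,\rho_z\}\big\}}.\]
Set $\ell_p(r)=0$ for $r\ge\rho_p$, and let $J_\mu(p)=\int_0^\infty\ell_p(r)\,d\sqrt{V_p(r)}$.

\begin{thm}\label{thm:formula}
For $\varepsilon\in(0,1/4]$,
\[\Opt(E)\asymp b\Big(\min_\mu\max_{p\in\Sc}J_\mu(p)+\sigma\sqrt{\ln(1/\varepsilon)}\Big),\]
and $\G_*$ achieves the upper bound. Moreover, every $\mu$ gives the lower bound $\Opt(E)\gtrsim b\min_{p\in\operatorname{supp}\mu}J_\mu(p)$.
\end{thm}

We now turn to connectivity. Call network \eqref{eq:law} \emph{robustly stable} if its noise-free solutions still converge when any links are deleted and any link delays are reduced, keeping them constant and symmetric. The proof of Theorem \ref{thm:load} does not use the triangle inequality, so $\theta<1/2$ suffices for robust stability. Conversely, keep only the links of $L_{>r}$ and give them all the delay $r$. The criterion of \cite{OM} then requires $r\lambda_{\max}(L_{>r})<\pi/2$. Thus $\theta\le\pi/2$ is necessary.

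\begin{thm}\label{thm:conn}
Let network \eqref{eq:law}, with symmetric nonnegative gains, be connected and robustly stable.

\noindent(i) For all $i\ne j$, $\ \Xi_\G(i,j)\ge\Xi_\tau(i,j)/(16\pi)$.

\noindent(ii) If the delays are those of a ring with delay $\tau$ per hop, and an agent has $\bar d$ neighbors in $\G$ on average, then
\[\max_{i,j}\Risk(|X_i(t)-X_j(t)|)\cdot\sqrt{\bar d}\ \ge\ \frac{\sqrt2}{10}\,S_\varepsilon\,b\sqrt\tau\,\ln n.\]
\end{thm}

By (i), $\G_*$ has the least possible effective resistance between every pair in this class, up to a constant. It also has the least possible risk, up to a constant. Within this class, the conflict between risk and connectivity found in \cite{SGM} therefore costs only universal factors. Part (ii) is a tradeoff in the opposite direction, and it grows with $n$. On the ring, $\G_*$ has pairwise risk of order at most $S_\varepsilon b\sqrt{\tau\ln n}$. To match it, a network of this class needs order $n\ln n$ links, which is the bound in Theorem \ref{thm:net}.

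\section{Exploiting Delay Geometry}
When all agents see the same growth of neighborhoods, the least risk is a single integral.

\begin{cor}\label{cor}
Suppose that $N_i=N$ for all $i$, and write $V_i=V$. Let $R>0$ be one of the delay values, $t_0\ge\tau_{\max}$, $T\ge0$ and $\varepsilon\in(0,1/4]$. The least achievable value-at-risk of
$\max\{|x_i(t)-x_j(t)|\mid\tau_{ij}\le R,\ t_0\le t\le t_0+T\}$ satisfies
\begin{equation}\label{eq:hom}
\Opt\asymp b\int_0^R\sqrt{\ln\frac{n\,(1+T/r)}{\varepsilon\,N(r)}}\;d\sqrt{V(r)}.
\end{equation}
\end{cor}

\begin{table}[h]\centering
\begin{tabular}{||l|c|c||}\hline
Delay geometry&$\max_{i,j}\Xi_\tau(i,j)$&Least joint risk over all pairs\\\hline\hline
Uniform delay $\tau$&$\tau$&$b\sqrt{\tau\Lambda}$\\\hline
Ring, delay $\tau$ per hop&$\tau\ln n$&$b\sqrt{\tau\Lambda\ln n}$\\\hline
Square torus, delay $\tau$ per hop&$\tau$&$b\sqrt{\tau\Lambda}$\\\hline
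\end{tabular}
\caption{Orders of magnitude over a horizon $T$, for $\varepsilon\le1/4$ and $\Lambda=\ln\big(n(1+T/\tau)/\varepsilon\big)$. See Appendix C.}\label{tab}
\end{table}

\noindent{\it Ring.} The largest delay has order $n\tau$, yet the least risk exceeds that of a uniform delay $\tau$ only by a factor of order $\sqrt{\ln n}$.

\smallskip\noindent{\it Square torus.} Most delays have order $\sqrt n\,\tau$. Nevertheless, linear consensus achieves the same order of risk as the best protocol for agents that are all one hop apart.

\section{Discussion}
For pairwise safety requirements with failure probability at most $1/4$, the delays determine the least risk up to universal factors. Memory, prediction, nonlinearity and knowledge of the specification gain at most such a factor over one fixed consensus network. The best value of this factor is open. Our analysis assumes symmetric constant delays, equal noise intensities and first-order agents. It excludes feedback of the form $x_j(t-\tau_{ij})-x_i(t)$, which reveals common motion and violates (A2). It would be of interest to know whether a universally optimal network exists for second-order agents such as vehicle platoons.

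\appendix
\section*{A. Delay Differential Equations with Unequal Delays}
\begin{proof}[Proof of Theorem \ref{thm:load}]
All matrices act on the complexification of $\B1^\perp$. The characteristic matrix is $P(s)=sI+L(s)$, where $L(s)=\sum_{i<j}k_{ij}e^{-s\tau_{ij}}\B e_{ij}\B e_{ij}^T$. Let $\operatorname{Re}s\ge0$ and $s\ne0$. Since $|1-e^{-s\tau}|\le\min\{2,|s|\tau\}$,
\[\sum_{i<j}k_{ij}|1-e^{-s\tau_{ij}}|^2\B e_{ij}\B e_{ij}^T\preceq\int_0^{2/|s|}2|s|^2r\,L_{>r}\,dr\preceq4\theta|s|\,I.\]
The Cauchy--Schwarz inequality over the links gives
\[|\B u^*(L-L(s))\B v|\le2\sqrt{\theta|s|}\,\|L^{1/2}\B u\|\,\|\B v\|.\]
For $\lambda>0$ we have $\lambda/|s+\lambda|^2\le\lambda/(|s|^2+\lambda^2)\le1/(2|s|)$. Therefore $\Delta(s)=(sI+L)^{-1}(L-L(s))$ satisfies
\[\|\Delta(s)\|\le\sqrt{2\theta},\qquad P(s)=(sI+L)(I-\Delta(s)).\]
Also $P(0)=L$ is invertible. If $\theta<1/2$, there is no characteristic root with $\operatorname{Re}s\ge0$, and the retarded equation is exponentially stable \cite{HV}.

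For a stable network with fundamental solution $\Phi$, the steady state is $\B X(t)=b\int_{-\infty}^t\Phi(t-s)M_n\,d\B w(s)$, with $\B w$ extended to negative times. Since $P^T=P$, Plancherel's theorem gives
\[\|y\|_2^2=\frac{b^2}{2\pi}\int_\R\|P(\mathrm i\omega)^{-1}\B c(\omega)\|^2d\omega,\qquad\B c(\omega)=\sum_ke^{\mathrm i\omega t_k}M_n\B c_k.\]
The same formula holds for $y^0$ with $\mathrm i\omega I+L$ in place of $P(\mathrm i\omega)$. Both bounds follow from $(sI+L)^{-1}=(I-\Delta(s))P(s)^{-1}$.
\end{proof}

\section*{B. Proofs of the Main Results}
\begin{proof}[Proof of Theorem \ref{thm:pair}]
Write $\bar\tau=\bar\tau_{ij}$ and define
\[g_i(l,s)=\frac{\B1\{\tau_{il}\le t-s<\bar\tau\}}{N_i(t-s)\sqrt{V_i(\bar\tau)}}.\]
Define $g_j$ in the same way. No agent $l$ has both $\tau_{il}<\bar\tau$ and $\tau_{jl}<\bar\tau$, so $g_i$ and $g_j$ are orthonormal. For the same reason, (A1) shows that adding $\lambda\hat g_i$ to $\B w$ leaves $x_j(t)$ unchanged. On $[0,t-\tau_{il}]$, the $l$th component of $\hat g_i$ equals its $i$th component. By (A1) and (A2), this addition increases $x_i(t)$ by $b\lambda\sqrt{V_i(\bar\tau)}$.

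Decompose $\B w=\B w^\perp+\gamma_i\hat g_i+\gamma_j\hat g_j$, where $\gamma_i=\int g_i\,d\B w$ and $\gamma_j=\int g_j\,d\B w$. These are independent standard normal variables, independent of $(\B w^\perp,\zeta)$. Then
\[x_i(t)-x_j(t)=b\sqrt{V_i(\bar\tau)}\,\gamma_i-b\sqrt{V_j(\bar\tau)}\,\gamma_j+F(\B w^\perp,\zeta)\]
for some function $F$. Independence gives the mean-square lower bound, and Anderson's inequality gives the lower bound on risk.

For equality, let $l_0$ attain the minimum in $\bar\tau_{ij}$. Let $x_i$ integrate the increments $b\,d\B w$ of age $s<\bar\tau$ averaged over $B_i(s)$, and the increments $b\,dw_{l_0}$ of age at least $\bar\tau$. Define $x_j$ likewise, and put $x_l=bw_l$ for the other agents. These are finite combinations of delayed values of $\B w$. They satisfy (A1) and (A2), and $F=0$. The comparisons with $\Xi_\tau$ follow from \eqref{eq:V}.
\end{proof}

\subsection*{Construction of the network}
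\begin{lem}\label{lem:orient}
Let a finite graph carry positive numbers $n_z$ on its nodes. There are weights $a_{zz'}\ge0$ on ordered adjacent pairs, with $\sum_{z'}a_{zz'}\le1$, such that for every real vector $\B h$ and every edge $\{y,y'\}$,
\[\sum_{z,z'}n_za_{zz'}(h_z-h_{z'})^2\ge\min\{n_y,n_{y'}\}(h_y-h_{y'})^2.\]
\end{lem}
\begin{proof}
We may assume that the graph is connected and has an edge. For $e=\{z,z'\}$ put $n_e=\min\{n_z,n_{z'}\}$. For $\pi\ge0$, let $L_\pi$ be the Laplacian with weights $\pi_en_e$, with the row and column of a root removed. The function $\ln\det L_\pi-\sum_e\pi_e$ is upper semicontinuous and tends to $-\infty$ as $\|\pi\|\to\infty$. It therefore has a maximizer, at which $L_\pi$ is invertible. Its partial derivatives there are $n_eR_e-1$, where $R_e$ is the effective resistance between the ends of $e$. Hence $n_eR_e\le1$, with equality if $\pi_e>0$.

Extend $G=L_\pi^{-1}$ by zeros at the root, and put $a_{zz'}=\pi_en_e(G_{zz}-G_{zz'})$. The maximum principle gives $a_{zz'}\ge0$. The sum over $z'$ is $0$ at the root and $1$ elsewhere. Also $a_{zz'}+a_{z'z}=\pi_en_eR_e=\pi_e$. The left side of the claim is thus at least $\sum_e\pi_en_e(h_z-h_{z'})^2$. By the Dirichlet principle, this is at least $(h_y-h_{y'})^2/R_{\{y,y'\}}$.
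\end{proof}

\begin{lem}\label{lem:layer}
For every $r>0$ there is a Laplacian $K_r\preceq I$ with at most $9n$ links, all of delay at most $12r$, such that
\[|\B g^T\B f|\le6\|\B g\|\,(\B f^TK_r\B f)^{1/2}\]
for all $\B f\in\R^n$ and all zero-sum $\B g$ supported on a set of diameter at most $r$.
\end{lem}
\begin{proof}
Scan the agents in order of decreasing $n_z=N_z(r)$. Declare $z$ a hub if $B_z(r)$ is disjoint from the balls of all earlier hubs. Every agent $l$ then has a hub $z(l)$ with $\tau_{l\,z(l)}\le2r$ and $n_{z(l)}\ge N_l(r)$. Join two hubs if their delay is at most $5r$, and take $a_{zz'}$ from Lemma \ref{lem:orient}. For a vector $\B h$ indexed by the hubs, put
\[Q_1=\sum_l(f_l-h_{z(l)})^2,\qquad Q_2=\sum_{z,z'}a_{zz'}\sum_{l\in B_z(r)}\big[(f_l-h_z)^2+(f_l-h_{z'})^2\big].\]
Then $Q_1+Q_2=\sum_{l,z}c_{lz}(f_l-h_z)^2$ with $c_{lz}\ge0$, and $c_{lz}=0$ unless $\tau_{lz}\le6r$. The balls of the hubs are disjoint, so $\sum_zc_{lz}\le3$. Minimizing over $\B h$ gives $\B f^TK\B f$, where $K$ is the Laplacian with gains
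\[k_{ll'}=\sum_z\frac{c_{lz}c_{l'z}}{\sum_ic_{iz}}.\]
Its links have delay at most $12r$, and the choice $\B h=0$ shows that $K\preceq3I$.

Let $B$ have diameter at most $r$, and fix $l_0\in B$. For $l\in B$, the hubs $z(l)$ and $z(l_0)$ are equal or adjacent, and both have $n_z\ge|B|$. Since $Q_2\ge\frac12\sum n_za_{zz'}(h_z-h_{z'})^2$, Lemma \ref{lem:orient} gives $|B|(h_{z(l)}-h_{z(l_0)})^2\le2Q_2$. Therefore
\[\Big(\sum_{l\in B}(f_l-h_{z(l_0)})^2\Big)^{1/2}\le\sqrt{Q_1}+\sqrt{2Q_2}\le\sqrt{3(Q_1+Q_2)}.\]
Thus $|\B g^T\B f|\le\|\B g\|(3\B f^TK\B f)^{1/2}$ for zero-sum $\B g$ supported on $B$.

By \cite{BSS}, every weighted graph on $n$ nodes with Laplacian $K$ has a reweighted subgraph with at most $9n$ links whose Laplacian satisfies $K\preceq\tilde K\preceq4K$. Take $K_r=\tilde K/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Let $r_m=2^m\tau_{\min}$ and $\bar m=1+\lceil\log_2(\tau_{\max}/\tau_{\min})\rceil$. Define $\G_*$ by
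\[L_*=\frac1{192}\sum_{m=1}^{\bar m}\frac{K_{r_m}}{r_m}.\]
Only layers with $12r_m>r$ contribute to $L_{>r}$. Hence $\lambda_{\max}(L_{>r})\le24/(192r)$, that is, $\theta\le1/8$.

Let $\B u_{i,m}$ be the uniform probability vector on $B_i(r_m/2)$. Then $\B u_{i,0}=\B e_i$. The vector $\B u_{i,m-1}-\B u_{i,m}$ has zero sum, support of diameter at most $r_m$, and squared norm at most $1/N_i(r_m/4)$. Since $N_i$ is nondecreasing,
\begin{equation}\label{eq:sum}
\sum_{m=1}^{k}\frac{r_m}{N_i(r_m/4)}\le8\sum_{m=1}^k\int_{r_m/8}^{r_m/4}\frac{ds}{N_i(s)}\le8V_i(r_k/4).
\end{equation}

Given $i\ne j$, let $k$ be least with $r_k\ge2\tau_{ij}$. Then $1\le k\le\bar m$ and $r_k/4<\tau_{ij}$. The support of $\B u_{i,k-1}-\B u_{j,k-1}$ has diameter at most $r_k$. Telescope from $\B e_i$ to $\B u_{i,k-1}$, cross to $\B u_{j,k-1}$, and telescope to $\B e_j$. Lemma \ref{lem:layer} gives
\[|f_i-f_j|\le6\sum_{m=1}^k\big(N_i(r_m/4)^{-1/2}+N_j(r_m/4)^{-1/2}\big)(\B f^TK_{r_m}\B f)^{1/2}.\]
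By Cauchy--Schwarz and \eqref{eq:sum}, $(f_i-f_j)^2\le72\cdot8\cdot192\;\Xi_\tau(i,j)\,\B f^TL_*\B f$. So $\G_*$ is connected and $\Xi_{\G_*}\le2^{17}\Xi_\tau$. Theorem \ref{thm:load} and \eqref{eq:ou} now give
\[\|X_i^*(t)-X_j^*(t)\|_2\le512\,b\sqrt{\Xi_\tau(i,j)}.\]

For a time increment $h>0$, let $k\ge0$ be least with $r_k/2\ge\min\{h,\tau_{\max}\}$. Put $\B u=\B u_{i,k}$ and $\B g=\B e_i-\B u$. Either $\B g=0$ or $r_k/4<h$, so the same telescoping gives $\B g^TL_*^\dagger\B g\le2^{16}V_i(h)$. Also $h\|\B u\|^2\le h/N_i(h)\le V_i(h)$. By \eqref{eq:ou}, for every $\B c$,
\[\EE\big(\B c^T(\B X^0(t+h)-\B X^0(t))\big)^2\le b^2\min\{\B c^TL_*^\dagger\B c,\ h\|\B c\|^2\}.\]
Apply this to $\B g$ and to $\B u$, and use Theorem \ref{thm:load}. We obtain $\|X^*_i(t+h)-X^*_i(t)\|_2\le514\,b\sqrt{V_i(h)}$. The triangle inequality finishes the proof, since $1026^2<2^{21}$.
\end{proof}

\subsection*{The comparison principle}
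We divide the states by $b$, and so assume $b=1$ through the proof of Theorem \ref{thm:formula}.

Disturbances at different time scales must be orthogonal, even when they are attached to different times. We use Haar functions for this purpose, on two dyadic grids offset by one third, a standard device of harmonic analysis. Fix an integer $m_*$ with $2^{m_*}\ge\tau_{\max}$, and let $\xi\in\{0,2^{m_*}/3\}$. For a site $p=(i,t)$, let $I_m$ be the half-open interval of the grid $\xi+2^m\mathbb Z$ that contains $t$. Let $H_m$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. For $0<r\le\tau_{\max}$ define
\[U_i(r)=\sum_{2^{m+1}<r}\frac{2^m}{N_i(2^m)},\qquad
\psi^\xi_{p,r}(l,s)=\frac1{\sqrt{U_i(r)}}\sum_{2^{m+1}<r}\frac{\B1\{\tau_{il}\le2^m\}}{N_i(2^m)}H_m(s),\]
where $m$ ranges over the integers. These intervals lie in $\R_+$, because $t\ge\tau_{\max}$. Comparing $2^m/N_i(2^m)$ with the integrals of $1/N_i$ over $[2^m,2^{m+1}]$ and $[2^{m-1},2^m]$ gives
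\begin{equation}\label{eq:U}
V_i(r)/2\le U_i(r)\le2V_i(r).
\end{equation}

\begin{lem}\label{lem:psi}
(a) The functions $\psi^\xi_{p,r}$ have unit norm, and
\[0\le\langle\psi^\xi_{p,r},\psi^\xi_{p',r'}\rangle\le2\sqrt{V_{p'}(r')/V_p(r)}.\]
This inner product vanishes unless $D(p,p')<\min\{r,r'\}$.

\noindent(b) Let $(p,q)$ be a constraint and $r\le D(p,q)$. For every admissible protocol and every noise path, adding $\lambda\hat\psi^\xi_{p,r}$ to $\B w$ adds $\lambda\beta^\xi_{p,r}$ to $x_p-x_q$. The numbers $\beta^\xi_{p,r}\ge0$ are deterministic, and their sum over the two grids is at least $\sqrt{V_p(r)/18}$.
\end{lem}
\begin{proof}
(a) Distinct Haar functions of one grid are orthogonal, which gives the norm. Let $p'=(i',t')$. Only scales $m$ that occur in both sums, with the same interval, contribute to the inner product. Before normalization, such a scale contributes
\[\frac{2^m|B_i(2^m)\cap B_{i'}(2^m)|}{N_i(2^m)N_{i'}(2^m)}\le\frac{2^m}{N_{i'}(2^m)}.\]
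So the inner product lies in $[0,\sqrt{U_{i'}(r')/U_i(r)}]$, and \eqref{eq:U} applies. A nonzero term forces $D(p,p')\le2^{m+1}<\min\{r,r'\}$.

(b) Let $q=(j,t)$. The term of scale $m$ vanishes before time $t-2^m$. It acts only on agents $l$ with $\tau_{il}\le2^m$, and these satisfy $\tau_{jl}\ge\tau_{ij}-2^m>2^m$. By (A1), $x_q$ is unchanged.

The $l$th and $i$th components of $\psi^\xi_{p,r}$ differ only by terms with $2^m<\tau_{il}$, which vanish on $[0,t-\tau_{il}]$. By (A1) and (A2), $x_p$ increases by $\lambda$ times
\[\beta^\xi_{p,r}=\int_0^t\psi^\xi_{p,r}(i,s)\,ds=\frac1{\sqrt{U_i(r)}}\sum_{2^{m+1}<r}\frac{2^m}{N_i(2^m)}\operatorname{dist}\big(2^{-m}(t-\xi),\mathbb Z\big).\]
The number $2^{m_*-m}/3$ is at distance $1/3$ from $\mathbb Z$. Hence, for each $m$, the distances for the two grids sum to at least $1/3$. Now use \eqref{eq:U}.
\end{proof}

\begin{lem}\label{lem:hide}
Let an admissible protocol satisfy $\PP(\|\B x\|_\delta>1)\le\varepsilon$, where $0<\varepsilon\le1/4$. For finitely many constraints $(p_\alpha,q_\alpha)$, let $h^\xi_\alpha=\sum_kc_{\alpha k}\psi^\xi_{p_\alpha,r_{\alpha k}}$ be finite sums with
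\[c_{\alpha k}\ge0,\qquad0<r_{\alpha k}\le D(p_\alpha,q_\alpha),\qquad\sum_kc_{\alpha k}\sqrt{V_{p_\alpha}(r_{\alpha k})}\ge18\,\delta(p_\alpha,q_\alpha).\]
Then for every probability vector $\mu$ there is a grid $\xi$ such that
\begin{equation}\label{eq:chi}
\sum_{\alpha,\alpha'}\mu_\alpha\mu_{\alpha'}\big(e^{\langle h^\xi_\alpha,h^\xi_{\alpha'}\rangle}-1\big)\ge\frac5{64\,\varepsilon}.
\end{equation}
\end{lem}
\begin{proof}
By Lemma \ref{lem:psi}(b) and $\sqrt{18}>4$, each $\alpha$ has a grid for which $\hat h_\alpha^\xi$ changes $x_{p_\alpha}-x_{q_\alpha}$ by more than $2\delta(p_\alpha,q_\alpha)$. Fix a grid that works for a set of indices of $\mu$-mass at least $1/2$. Let $\mu'\le2\mu$ be $\mu$ conditioned on that set.

Let $F$ be the systemic event, viewed as a set of pairs $(\B w,\zeta)$. If $(\B w,\zeta)\notin F$ and $\mu'_\alpha>0$, then $(\B w+\hat h^\xi_\alpha,\zeta)\in F$. Let $\varphi$ be the density of $\B w+\hat h^\xi_\alpha$ with respect to the law of $\B w$, where $\alpha\sim\mu'$ is drawn independently. Then
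\[(1-\varepsilon)^2\le(\EE\,\varphi\B1_F)^2\le\varepsilon\,\EE\varphi^2=\varepsilon\sum_{\alpha,\alpha'}\mu'_\alpha\mu'_{\alpha'}e^{\langle h^\xi_\alpha,h^\xi_{\alpha'}\rangle},\]
by the Cameron--Martin formula. Since $(1-\varepsilon)^2-\varepsilon\ge5/16$, the sum in \eqref{eq:chi} taken with $\mu'$ is at least $5/(16\varepsilon)$. All its terms are nonnegative and $\mu'\le2\mu$, so the claim follows.
\end{proof}

The next two lemmas use the notation that precedes Theorem \ref{thm:formula}.

\begin{lem}\label{lem:measure}
Let $\delta_0>0$, and suppose that an admissible protocol satisfies $\PP(\max_E|x_p-x_q|>\delta_0)\le1/4$.

\noindent(a) Every $\mu$ has a site $p\in\operatorname{supp}\mu$ with $J_\mu(p)\le54\delta_0$.

\noindent(b) Some $\mu$ satisfies $J_\mu(p)\le54\delta_0$ for all $p\in\Sc$.
\end{lem}
\begin{proof}
(a) For $p\in\operatorname{supp}\mu$, the function $\ell_p$ is a finite, nonincreasing, right-continuous step function. Write $\ell_p(r)=\sum_kc_{pk}\B1\{r<r_{pk}\}$ with $c_{pk}\ge0$ and $0<r_{pk}\le\rho_p$. Then $J_\mu(p)=\sum_kc_{pk}\sqrt{V_p(r_{pk})}$.

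Suppose that (a) fails. Pair each $p$ with a partner in $E$ at distance $\rho_p$. Lemma \ref{lem:hide} then applies to $h^\xi_p=\frac13\sum_kc_{pk}\psi^\xi_{p,r_{pk}}$ with $\varepsilon=1/4$, so the sum \eqref{eq:chi} is at least $5/16$. With $D=D(p,z)$, Lemma \ref{lem:psi}(a) gives
\[\langle h^\xi_p,h^\xi_z\rangle\le\tfrac19\ell_p(D)\ell_z(D).\]
The right side vanishes unless $D<\min\{\rho_p,\rho_z\}$. Using $e^{\ell\ell'/9}\le\frac12(e^{\ell^2/9}+e^{\ell'^2/9})$ and symmetry, we bound the sum \eqref{eq:chi} by
\[\max_{p\in\operatorname{supp}\mu}\ \sum_{z:\,D(p,z)<\min\{\rho_p,\rho_z\}}\mu(z)\big(e^{\ell_p(D(p,z))^2/9}-1\big).\]
List these $z$ by increasing distance from $p$. Then $e^{-\ell_p(D(p,z))^2}$ is at least the total mass of $z$ and its predecessors. So the last sum is at most $\int_0^1(u^{-1/9}-1)\,du=1/8$, a contradiction.

(b) The sets $F_p=\{\mu\mid J_\mu(p)\le54\delta_0\}$ are closed in the simplex of measures on $\Sc$. By (a), the face spanned by any $\Sc'\subseteq\Sc$ is covered by the sets $F_p$ with $p\in\Sc'$. The Knaster--Kuratowski--Mazurkiewicz lemma states that such sets have a common point.
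\end{proof}

\begin{lem}\label{lem:chain}
Let $\B Z$ be centered Gaussian with $\EE(Z_p-Z_q)^2\le\Xi_\tau(p,q)$ for $p,q\in\Sc$. For every $\mu$,
\[\EE\max_E|Z_p-Z_q|\le C\Big(\sigma+\max_{p\in\Sc}J_\mu(p)\Big).\]
\end{lem}
\begin{proof}
For $k\ge1$ let $a_k=2^{-k}\sigma$, $r_{p,k}=V_p^{-1}(a_k^2)$ and $\ell_{p,k}=\ell_p(r_{p,k})$. Since $J_\mu(p)=\int_0^\infty\ell_p(V_p^{-1}(a^2))\,da$ and $\ell_p$ is nonincreasing,
\begin{equation}\label{eq:J}
\sum_{k\ge1}a_k\ell_{p,k}\le2J_\mu(p).
\end{equation}

\emph{Step 1: small cells.} For $z\in\Sc$ define
\[W_k(z)=\{p\in\Sc\mid V_p(D(p,z))\le2a_k^2,\ V_z(D(p,z))\le2\sigma^2\}.\]
This set contains $z$. Split it into at most $2\cdot4^k$ nonempty cells, on each of which $V_z(D(p,z))$ varies by at most $a_k^2$. Let $p,p'$ share a cell, with $r=D(p,z)\le r'=D(p',z)$. By \eqref{eq:V},
\[V_{p'}(D(p,p'))\le V_{p'}(2r')\le4a_k^2,\qquad V_p(D(p,p'))\le V_p(r'+r)\le V_p(2r)+V_z(r')-V_z(r)\le5a_k^2.\]
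Thus $\|Z_p-Z_{p'}\|_2\le3a_k$. Define a law $\nu_k$ on $\Sc$ as follows. Draw $z\sim\mu$, choose a cell of $W_k(z)$ uniformly, and return a fixed member of that cell. Then
\begin{equation}\label{eq:nu}
\nu_k\{p'\mid\|Z_p-Z_{p'}\|_2\le3a_k\}\ge2^{-2k-1}\mu\{z\mid p\in W_k(z)\}.
\end{equation}

\emph{Step 2: both ends of a constraint lie in many cells.} Fix $(p,q)\in E$ and put $D=D(p,q)$. By symmetry assume $V_p(D)\ge V_q(D)$. Suppose that $a_k^2<V_p(D)$, so that $r_{p,k}<D\le\rho_p$. The set
\[A=\{z\in\Sc\mid D(p,z)\le\min\{r_{p,k},\rho_z\}\}\]
has mass $e^{-\ell_{p,k}^2}$, and $p\in W_k(z)$ for every $z\in A$.

If $a_k^2<V_q(D)$, the same argument gives $q\in W_k(z)$ on a set of mass $e^{-\ell_{q,k}^2}$. Otherwise $q\in W_k(z)$ for every $z\in A$, because \eqref{eq:V} gives
\[V_q(D(q,z))\le V_q(2D)\le2a_k^2,\qquad V_z(D(q,z))\le V_z(D(p,z))+V_p(D)\le2\sigma^2.\]

\emph{Step 3: a majorizing measure.} Let $\nu$ give mass $1/2$ to the zero variable. For each $k\ge1$, with probability $2^{-k-1}$, let it select $Z_{p'}-Z_{q'}$, where $p',q'$ are drawn independently from $\nu_k$. We claim that the ball of radius $6a_k$ around $Z_p-Z_q$ has $\nu$-mass at least
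\[2^{-5k-3}\exp(-2\ell_{p,k}^2-2\ell_{q,k}^2).\]
If $a_k^2<V_p(D)$, this follows from \eqref{eq:nu} and Step 2. Otherwise the ball contains zero.

Move each atom of $\nu$ to a nearest point of $\mathcal T=\{Z_p-Z_q\mid(p,q)\in E\}$. The same bound then holds for balls of radius $12a_k$. The set $\mathcal T$ is symmetric and has diameter less than $12\sigma$. By \eqref{eq:fern},
\[\EE\max_E|Z_p-Z_q|\le C\max_{(p,q)\in E}\sum_{k\ge1}a_k\big(\sqrt{5k+3}+\ell_{p,k}+\ell_{q,k}\big).\]
Now apply \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
The set $\{\|\cdot\|_\delta>C\}$ is a union of open subsets of the separable space of continuous paths, one for each constraint. It equals a countable subunion. So it suffices to treat specifications with finitely many finite tolerances.

For $k\in\mathbb Z$, let $E_k$ be the set of constraints with $2^{k-1}<\delta(p,q)\le2^k$. We consider only nonempty classes. Let $\sigma_k$ be the value of $\sigma$ for $E_k$, and put $y_k=4^k/\sigma_k^2$. Theorem \ref{thm:pair} gives $\sigma_k\lesssim2^k$. Lemmas \ref{lem:measure}(b) and \ref{lem:chain} therefore give $\EE\max_{E_k}|Z_p-Z_q|\le C_12^k$ with $C_1$ universal. The variances in this class are at most $2\sigma_k^2$, so \eqref{eq:conc} yields
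\begin{equation}\label{eq:class}
\PP\Big(\max_{E_k}|Z_p-Z_q|>(C_1+400)2^k\Big)\le e^{-\kappa y_k},\qquad\kappa=40000.
\end{equation}

It remains to sum over the classes. Choose $(p_k,q_k)\in E_k$ with $V_{p_k}(D(p_k,q_k))=\sigma_k^2$, and put
\[h_k^\xi=\frac{18\cdot2^k}{\sigma_k}\,\psi^\xi_{p_k,D(p_k,q_k)}.\]
For $k'\le k$, Lemma \ref{lem:psi}(a) gives $\langle h^\xi_k,h^\xi_{k'}\rangle\le648\cdot2^{k'-k}y_k$. Let $\mathcal M(y)$ be the number of classes with $y_k\le y$. If it is positive, apply Lemma \ref{lem:hide} with the uniform measure on these classes. By convexity of the exponential,
\[\frac5{64\varepsilon}\le\frac1{\mathcal M(y)}\sum_{d\in\mathbb Z}\big(e^{648y2^{-|d|}}-1\big)\le\frac{3(e^{648y}-1)}{\mathcal M(y)}.\]
Hence $\mathcal M(y)\le39\varepsilon(e^{648y}-1)$ for all $y\ge0$, and
\[\sum_ke^{-\kappa y_k}=\int_0^\infty\kappa e^{-\kappa y}\mathcal M(y)\,dy\le\frac{39\cdot648}{\kappa-648}\,\varepsilon\le\varepsilon.\]
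A union bound in \eqref{eq:class} proves the theorem with $C=2(C_1+400)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:net}, $\B Z=2^{-11}\B X^*$ satisfies the hypothesis of Theorem \ref{thm:comp}. Applying that theorem to $y\delta$, for each $y>\Opt(\delta)$, gives the upper bound.

Let $\B x^*$ be the solution on $\G_*$ with zero history. Then $\B X^*$ is the sum of $M_n\B x^*$ and an independent process driven by the noise before time zero. Anderson's inequality, applied to finitely many constraints at a time, gives $\Risk(\|\B x^*\|_\delta)\le\Risk(\|\B X^*\|_\delta)$. Since $\B x^*$ is admissible, the left side is at least $\Opt(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The lower bounds follow from Lemma \ref{lem:measure} and Theorem \ref{thm:pair}. For the upper bound, apply Lemma \ref{lem:chain} and \eqref{eq:conc} to $2^{-11}\B X^*$, and use the first inequality of Theorem \ref{thm:main}.
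\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
Robust stability gives $\theta\le\pi/2$.

(i) Divide all gains by $4\pi$. The new network has load at most $1/8$. By Theorem \ref{thm:load}, its steady-state variance for the pair $i,j$ is at most $8\pi b^2\Xi_\G(i,j)$. By Theorem \ref{thm:pair}, this variance is at least $\frac12b^2\Xi_\tau(i,j)$.

(ii) Each link satisfies $2k_{ij}\tau_{ij}\le\theta$, so $k_{ij}\tau_{ij}\le1$. For $1\le m<n$, let $\boldsymbol\phi_m$ have entries $n^{-1/2}e^{2\pi\mathrm i\,ml/n}$. Then
\[\eta_m:=\boldsymbol\phi_m^*L\boldsymbol\phi_m\le\frac1n\sum_{i<j}k_{ij}\min\Big\{2,\frac{2\pi m\tau_{ij}}{n\tau}\Big\}^2.\]
For $a>0$ we have $\sum_{m\ge1}\min\{2/m,a\}^2\le\int_0^\infty\min\{2/u,a\}^2du=4a$. There are $n\bar d/2$ links, so $\sum_m\eta_m/m^2\le4\pi\bar d/(n\tau)$. By Cauchy--Schwarz,
\[\operatorname{Tr}L^\dagger\ge\sum_m\frac1{\eta_m}\ge\frac{(\sum_m1/m)^2}{\sum_m\eta_m/m^2}\ge\frac{n\tau\ln^2n}{4\pi\bar d}.\]
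The average effective resistance is $2\operatorname{Tr}L^\dagger/(n-1)$. So some pair has $\Xi_\G(i,j)\ge\tau\ln^2n/(2\pi\bar d)$. By Theorem \ref{thm:load}, its variance is at least
\[\frac{b^2\,\Xi_\G(i,j)}{2(1+\sqrt\pi)^2}\ge\frac{b^2\tau\ln^2n}{100\,\bar d}.\qedhere\]
\end{proof}

\section*{C. Derivation of the Explicit Formulas}
\begin{proof}[Proof of Corollary \ref{cor}]
Restrict the times to a uniform grid of step $\eta=2^{-k}T$, and let $\mu$ be uniform on the sites. Since $N_i=N$, every agent has a partner at delay $R$. Thus $\rho_p=R$ and $\sigma^2=V(R)$. The set that defines $\ell_p(r)$ has mass $f\,N(r)/n$, where $f$ is the fraction of grid times within $r$ of the time of $p$. If $T=0$, then $f=1$. Otherwise
\[\frac r{r+T}\le f\le\min\Big\{1,\frac{2r+\eta}T\Big\},\]
and as $\eta\downarrow0$ the right side decreases to a limit of at most $3r/(r+T)$. Put
\[J=\int_0^R\sqrt{\ln\big(n(1+T/r)/N(r)\big)}\,d\sqrt{V(r)}.\]
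Then $\max_pJ_\mu(p)\le J$ on every grid, and $\liminf_{\eta\to0}\min_pJ_\mu(p)\ge J-\sigma\sqrt{\ln3}$. Now apply Theorem \ref{thm:formula}. The upper bound passes to the whole interval, because the same network serves all the nested grids and its trajectories are continuous. The least risk thus has order $b(J+\sigma\sqrt{\ln(1/\varepsilon)})$, which is \eqref{eq:hom}.
\end{proof}

For Table \ref{tab}, take $R=\tau_{\max}$. On $(0,\tau)$ we have $N=1$, $V(r)=r$ and
\[1+T/\tau\le1+T/r\le(1+T/\tau)\,\tau/r.\]
This range contributes order $\sqrt{\tau\Lambda}$ to the integral in \eqref{eq:hom}. For $r\ge\tau$, the integrand is at most $\sqrt\Lambda$. So the integral lies between constant multiples of $\sqrt{\tau\Lambda}$ and $\sqrt{V(\tau_{\max})\Lambda}$.

\smallskip\noindent{\it Uniform delay and square torus.} In the first case $V(\tau_{\max})=\tau$. In the second, $N(r)\gtrsim(1+r/\tau)^2$ for $r\le\tau_{\max}$, so $V(\tau_{\max})\asymp\tau$.

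\smallskip\noindent{\it Ring.} Here $N(r)=2\lfloor r/\tau\rfloor+1$ for $r<\tau_{\max}$, so $V(\tau_{\max})\asymp\tau\ln n$. For $n\le3$ the delay is uniform. For $n\ge4$ and $r\le\tau n^{1/4}$, the logarithm in \eqref{eq:hom} is at least $\ln\big(\sqrt n(1+T/\tau)/(3\varepsilon)\big)\gtrsim\Lambda$. Since $V(\tau n^{1/4})\gtrsim\tau\ln n$, the lower bound matches the upper bound.

\end{document}
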